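# Secure Lossy Source Coding for the Gaussian Gray-Wyner Model with a Hidden Secret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a two-receiver Gray-Wyner network whose common link is read by an eavesdropper. The source is a memoryless Gaussian vector, and each receiver reproduces one real component under squared error. The normalized equivocation is measured on an arbitrary linear function of the source, which neither receiver has to reproduce. We determine the entire rate-distortion-equivocation region. It is attained by Gaussian test channels with one scalar auxiliary variable, even when the joint covariance of the source and the two reproductions is prescribed. The converse rests on a new sharp inequality for relative entropies along a flag of subspaces. For three scalar sources with nonsingular covariance, we find in closed form the total private rate needed for perfect secrecy at vanishing distortion and unrestricted public rate. It exceeds the cut-set bound by a quantity that is symmetric in the three sources. Finally, we show that Gaussian test channels can be strictly suboptimal when the components are two-dimensional.

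## I. Introduction

The information that a source code must protect often differs from the information it must deliver. Yamamoto [2] formalized this for a single public link. Benammar and Zaidi [1] added private links, and solved Helper and Gray-Wyner models in which the secret is either the whole source or a component that every receiver recovers losslessly. They singled out the remaining case, in which the secret is merely correlated with what is delivered, and suggested that it is governed by a notion of common information [1, Sec. II-D]. We call such a secret *hidden*.

With two receivers, a hidden secret defeats the usual converse. Conditioning on the public message and the past of the source gives lower bounds on the rates. It also gives a lower bound on the equivocation, where an upper bound is needed. The coding problem changes too. Since the receivers share a public message that must say little about the secret, their reproductions have to be coordinated, as in two-description coding.

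### *A. Gray-Wyner Model and Contributions*

We solve this problem for Gaussian sources with real scalar reproductions. Theorem 1 gives the exact tradeoff among the three rates, the two distortions and the equivocation. It holds for every correlation structure and for a secret of any dimension. Without the public link, it shows that the Zhang-Berger bound is tight for Gaussian broadcast coordination with scalar actions and prescribed second moments (Corollary 1).

Theorem 2 evaluates the total private rate for three scalar sources under perfect secrecy, at vanishing distortion and unrestricted public rate. A common information of the three sources appears there. Theorem 3 shows that Theorem 1 does not extend to two-dimensional reproductions.

### *B. Entropy Inequality and Contributions*

The main step of the converse is Theorem 4. It bounds the relative entropies of two scalar projections by those of a nested family of projections, all with respect to a Gaussian law. Under a natural restriction on the weights, such a bound holds for all distributions and all blocklengths as soon as it holds for translates of the Gaussian.

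### *C. Related Work*

Without secrecy, the Gaussian version of the Gray-Wyner network [3] was treated by Sula and Gastpar [4] and by Yu [5]. Secure source coding with keys, correlated secrets or side information is studied in [6]–[8], among others. We know of no earlier characterization for two receivers and a hidden Gaussian secret.

Our inner bound extends that of Zhang and Berger [9], which Cuff, Permuter and Cover [10] used for coordination in the broadcast network. For finite alphabets, Brolin, Chen and Liu [11] recently showed that the Zhang-Berger bound is not tight in general. Ozarow [12] solved the Gaussian two-description problem under side and central distortions, which do not prescribe the correlation between the side reproductions.

For a flag with one step, Theorem 4 is Nelson's hypercontractivity theorem [13]. The duality between entropic and functional inequalities is that of [14], [15]. Our proof uses Borell's reverse hypercontractivity [16], and one step adds noise in the manner of [12]. Choosing the reference Gaussian through optimality conditions follows [17]. The coding scheme adapts Li and El Gamal's derivation of the Zhang-Berger bound [18]. The counterexample uses a polynomial perturbation as in [19], carried by a binary common variable as in [11].

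### *D. Outline and Notation*

Section II contains the model and the coding theorems, and Section III the entropy inequality. The proofs are in the appendices.

Logarithms are natural, $h$ denotes differential entropy, and $[x]^+=\max\{x,0\}$. The positive semidefinite order is written $\preceq$. Gaussian variables have zero mean. The linear functionals of a nondegenerate Gaussian vector form a Euclidean space under covariance, and $\Pi_F$ is the orthogonal projection onto the span of $F$. For $f>0$ and $p\neq0$, we write $\|f\|_p=(\mathbb E f^p)^{1/p}$.

## II. The Secure Gaussian Gray-Wyner Problem

### *A. System Model and Definitions*

Let $S$ be a Gaussian vector with nonsingular covariance. The secret $S_0$ is a vector of linearly independent linear functionals of $S$. The components $S_1$ and $S_2$ are real linear functionals of $S$. The encoder observes $n$ independent copies $S^n$.

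**Definition 1.** *A code consists of messages $W\in[1:M]$ and $W_j\in[1:M_j]$, $j=1,2$, which are functions of $S^n$, and of reproductions $\hat S_j^n=g_j(W,W_j)\in\mathbb R^n$. Its rate-leakage vector is*

$$\mathbf r=(R,L,R_1,R_2)=\tfrac1n\big(\log M,\ I(S_0^n;W),\ \log M_1,\ \log M_2\big).$$

*Its moment matrix $K$ is the second-moment matrix of $(S,\hat S_1,\hat S_2)$, averaged over the $n$ positions.*

The equivocation is $\Delta=h(S_0)-L$. As in [1], *perfect secrecy* means that the normalized leakage $L$ tends to zero.

**Definition 2.** *A pair $(\mathbf r,K)$ is achievable if some sequence of codes has moment matrices tending to $K$ and rate-leakage vectors with limit superior at most $\mathbf r$. A tuple $(\mathbf r,D_1,D_2)$ is achievable if, instead of the condition on $K$, the mean squared errors in $S_1,S_2$ have limits superior at most $D_1,D_2$.*

The achievable pairs form a closed set, which is convex by time sharing. By compactness, $(\mathbf r,D_1,D_2)$ is achievable exactly when $(\mathbf r,K)$ is achievable for some $K$ that meets the distortions.

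### *B. Rate-Distortion-Equivocation Region*

The public rate bounds the leakage about the whole source. We therefore put

$$L_\emptyset=0,\qquad L_{S_0}=L,\qquad L_S=R.$$

A *test channel* is a triple $(U,Y_1,Y_2)$ jointly distributed with $S$. Let $\mathcal P(U,Y_1,Y_2)$ be the set of $\mathbf r$ such that, for all $A,B\in\{\emptyset,S_0,S\}$ and $j=1,2$,

$$L_A\ge0,\tag{1a}$$

$$L_A+R_j\ge I(A;U,Y_j),\tag{1b}$$

$$L_A+L_B+R_1+R_2\ge I(A;U)+I(B;U,Y_1,Y_2)+I(Y_1;Y_2|U).\tag{1c}$$

**Theorem 1.** *A pair $(\mathbf r,K)$ is achievable if and only if $\mathbf r\in\mathcal P(U,Y_1,Y_2)$ for some real scalars $U,Y_1,Y_2$, jointly Gaussian with $S$, such that $(S,Y_1,Y_2)$ has covariance $K$.*

*In particular, $(\mathbf r,D_1,D_2)$ is achievable if and only if (1) holds for some such scalars with $\mathbb E(S_j-Y_j)^2\le D_j$, $j=1,2$.*

*Proof.* See Appendix A. In outline, the encoder describes $U$, $Y_1$ and $Y_2$ in turn. Each description is split into a public part, independent of a chosen one of $\emptyset,S_0,S$, and a private remainder. The remainder of $U$ is sent on both private links. For the converse, we take the Gaussian test channel that comes closest to satisfying (1). Its optimality conditions are the hypothesis of Theorem 4, which shows that no code does better. □

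**Corollary 1** (No Public Link)**.** *If $R=L=0$, then $(R_1,R_2,K)$ is achievable if and only if*

$$R_j\ge I(S;U,Y_j),\qquad R_1+R_2\ge I(S;U)+I(S;U,Y_1,Y_2)+I(Y_1;Y_2|U)$$

*for some scalars $U,Y_1,Y_2$ as in Theorem 1.*

These are the inequalities of [9], [10]. They are therefore tight for a Gaussian vector source with two scalar actions, under any joint quadratic constraints expressed through $K$.

**Remark 1.** The Gaussian Helper problem of [1, Sec. II-D] is the case $Y_2=0$. Its region is $R+R_1\ge I(S;Y_1)$, $L+R_1\ge I(S_0;Y_1)$. Cut-set bounds suffice there. The difficulty comes from the second receiver.

### *C. Perfect Secrecy and Common Information*

Let $R_\Sigma(D)$ be the infimum of $R_1+R_2$ over the achievable tuples with $L=0$, $D_1=D_2=D$ and any finite $R$. As $D\to0$, the cut-set bound on $R_\Sigma(D)$ tends to $I(S_0;S_1,S_2)$. The next theorem gives the exact excess.

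**Theorem 2.** *Let $S=(S_0,S_1,S_2)$ consist of three scalars with nonsingular covariance. Let $a\le b\le c$ be the absolute values of their correlation coefficients. Then*

$$\lim_{D\to0}R_\Sigma(D)=I(S_0;S_1,S_2)+\mathcal C.$$

*If the product of the three correlation coefficients is not positive, then $\mathcal C=0$. Otherwise,*

$$\mathcal C=\begin{cases}\dfrac12\log\dfrac1{1-a^2},& a\le bc,\\[2ex] \dfrac12\log\dfrac{1+2abc-a^2-b^2-c^2}{(1-a^2)(1-b^2)(1-c^2)},& a>bc.\end{cases}$$

*Proof.* See Appendix B. □

**Remark 2.** The quantity $\mathcal C$ is the redundancy that secrecy forces onto the private links. Although the secret plays a special role in the network, $\mathcal C$ is symmetric in the three sources. It may be read as their common information, in the spirit of the suggestion in [1].

### *D. Two-Dimensional Reproductions*

The definitions make sense for vectors $S_1,S_2$, but the conclusion of Theorem 1 can then fail.

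**Theorem 3.** *Let $S_0,S_1,S_2$ be jointly circular complex Gaussians of unit variance, regarded as vectors in $\mathbb R^2$, with*

$$\mathbb ES_1\bar S_0=\mathbb ES_2\bar S_0=\tfrac12,\qquad \mathbb ES_1\bar S_2=\tfrac{1+i}8 .$$

*For all sufficiently small $D>0$, $R_\Sigma(D)$ is strictly below the infimum of the sum rates that (1) allows with jointly Gaussian test channels. This holds even if $U$ has arbitrary dimension and time sharing is permitted.*

*Proof.* See Appendix C. □

## III. An Entropy Inequality along a Flag

Let $\gamma$ be a nondegenerate Gaussian law for a vector $\xi$, and let $P$ be any law for $\xi^n$. For a set $F$ of linear functionals of $\xi$, let $F^n$ collect their values at all $n$ positions. Write $\mathrm{KL}(F)$ for the relative entropy of the law of $F^n$ under $P$ with respect to its law under $\gamma^{\otimes n}$. Projections refer to $\gamma$.

**Theorem 4.** *Let $Y_1,Y_2$ be nonzero real linear functionals of $\xi$, and let $\mu_1,\mu_2>0$. Let $F_t$, $0\le t<\mu_1+\mu_2$, be a nonincreasing family of subspaces of functionals, with $Y_j\in F_t$ for $t<\mu_j$. Then*

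$$\mu_1\mathrm{KL}(Y_1)+\mu_2\mathrm{KL}(Y_2)\le\int_0^{\mu_1+\mu_2}\mathrm{KL}(F_t)\,dt\tag{2}$$

*holds for all $n$ and $P$ if and only if*

$$\mu_1\Pi_{Y_1}+\mu_2\Pi_{Y_2}\preceq\int_0^{\mu_1+\mu_2}\Pi_{F_t}\,dt.\tag{3}$$

*Proof.* See Appendix D, which is independent of the other appendices. □

**Remark 3.** The theorem is false for two-dimensional $Y_1,Y_2$, as Appendix C shows. It therefore cannot follow from a Gaussian-optimality argument that is insensitive to dimension.

## Appendix A
## Proof of Theorem 1

### *A. Weighted Sums*

Fix a test channel, not necessarily Gaussian, with

$$I(S;U,Y_1,Y_2)+I(Y_1;Y_2|U)<\infty.\tag{4}$$

This holds whenever $\mathcal P$ is nonempty. For $w=(\alpha,\beta,\mu_1,\mu_2)\ge0$, put $\mu_0=\mu_1+\mu_2$ and $\mathcal Y_t=\{Y_j:t<\mu_j\}$. Let $A_t$ be $S$ for $t<\alpha$, $S_0$ for $\alpha\le t<\alpha+\beta$, and $\emptyset$ otherwise. Define

$$\Phi_w=\int_0^{\mu_0}I(A_t;U,\mathcal Y_t)\,dt+\min\{\mu_1,\mu_2\}\,I(Y_1;Y_2|U).$$

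**Lemma 1.** *$\min_{\mathbf r\in\mathcal P}w\cdot\mathbf r=\Phi_w$. Consequently, $\Phi_w$ is concave in $w$, and $\mathbf r\in\mathcal P$ if and only if $w\cdot\mathbf r\ge\Phi_w$ for all $w\ge0$.*

*Proof.* By symmetry, assume $\mu_1\ge\mu_2$. Note that $\alpha R+\beta L=\int_0^\infty L_{A_t}dt$. Integrate (1c) with $(A,B)=(A_{t+\mu_1},A_t)$ over $[0,\mu_2)$, (1b) with $(A,j)=(A_t,1)$ over $[\mu_2,\mu_1)$, and (1a) with $A=A_t$ over $[\mu_0,\infty)$. The sum is $w\cdot\mathbf r\ge\Phi_w$.

For equality, let

$$i_0(A)=I(A;U),\qquad i_1(A)=I(A;Y_1|U),\qquad i_2(A)=I(A,Y_1;Y_2|U).$$

Put $C_k=A_{\mu_k}$, so that $C_0$ is a function of $C_1$, and $C_1$ of $C_2$. Consider the point

$$R_j=i_0(C_0)+i_j(C_j),\qquad L_A=\sum_{k=0}^2[i_k(A)-i_k(C_k)]^+.\tag{5}$$

It satisfies $L_A+\sum_{k\in E}i_k(C_k)\ge\sum_{k\in E}i_k(A)$ for every $E\subseteq\{0,1,2\}$. The choice $E=\{0,j\}$ gives (1b). Adding the choice $E=\{0\}$ for $A$ to the choice $E=\{0,1,2\}$ for $B$ gives (1c). Since $i_k(A_t)$ is nonincreasing in $t$,

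$$\int_0^\infty[i_k(A_t)-i_k(C_k)]^+dt+\mu_ki_k(C_k)=\int_0^{\mu_k}i_k(A_t)\,dt.$$

Summing over $k$ gives $w\cdot\mathbf r=\Phi_w$. The last assertion holds because $\mathcal P$ is closed, convex and stable under increasing coordinates. □

We will also take limits of Gaussian test channels. Write $\xi=(S,Y_1,Y_2)$ and replace $U$ by the sufficient statistic $\mathbb E[\xi|U]$. If the covariances of $\xi$ are bounded, then those of $U$ and $\xi-U$ converge along a subsequence. Mutual information is lower semicontinuous under weak convergence, and $I(Y_1;Y_2|U)$ is a mutual information between components of $\xi-U$. Hence *the right sides of (1) are lower semicontinuous*. The rank of the covariance of $U$ cannot increase in the limit, so the set described in Theorem 1 is closed.

### *B. Proof of Converse*

By closedness, it suffices to treat a single code, with vector $\mathbf r$. Add independent Gaussian noise of variance $\delta>0$ to every reproduction symbol, and call the results $Y_1^n,Y_2^n$. Let $K\succ0$ be the moment matrix of $\xi^n=(S^n,Y_1^n,Y_2^n)$. Given $W$, all differential entropies below are finite, because second moments are finite and

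$$h(\xi^n|W)\ge nh(S)-nR+n\log(2\pi e\delta).$$

*1) A multi-letter bound.* We have $I(A^n;W)\le nL_A$ and $I(A^n;Y_j^n|W)\le nR_j$. Moreover,

$$I(B^n;Y_1^n,Y_2^n|W)+I(Y_1^n;Y_2^n|W)\le H(W_1,W_2|W)+I(W_1;W_2|W)\le n(R_1+R_2).$$

Thus $n\mathbf r$ satisfies (1) for the source $S^n$ and the test channel $(W,Y_1^n,Y_2^n)$. Let the superscript $(n)$ denote a quantity evaluated on this test channel and divided by $n$. Lemma 1 gives

$$\Phi_w^{(n)}\le w\cdot\mathbf r.\tag{6}$$

*2) Choice of a Gaussian test channel.* Each $0\prec\Sigma\preceq K$ defines a Gaussian test channel in which $\xi$ has covariance $K$, and conditional covariance $\Sigma$ given $U$. Introduce the barrier

$$\chi=h(Y_1|U)+h(Y_2|U)-2h(\xi|U).$$

Fischer's determinant inequality gives $\chi(\Sigma)\ge-\frac12\log\det\Sigma-\text{const}$. So $\chi$ has a finite lower bound $\chi_0$, and it tends to infinity as $\Sigma$ becomes singular.

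Fix $\epsilon>0$ and let $w$ range over the probability simplex. Since $\Phi_w\ge0$, the function

$$\max_w\,[\Phi_w(\Sigma)-w\cdot\mathbf r]+\epsilon\chi(\Sigma)\tag{7}$$

attains its minimum. From now on, $\Sigma$ denotes a minimizer.

Put $\mu_j'=\mu_j+\epsilon$. Let $F_t=\xi$ for $t<2\epsilon$, and $F_t=(A_{t-2\epsilon},\mathcal Y_{t-2\epsilon})$ otherwise. Expanding the mutual informations gives

$$\Phi_w+\epsilon\chi=\int_0^{\mu_0}h(A_t)\,dt+\sum_{j=1}^2\mu_j'h(Y_j|U)-\int_0^{\mu_1'+\mu_2'}h(F_t|U)\,dt.\tag{8}$$

The spans of the $F_t$ are nonincreasing, and they contain $Y_j$ for $t<\mu_j'$.

Regard a list $F$ of independent functionals as a matrix, and put $J_F=F^{\mathsf T}(F\Sigma F^{\mathsf T})^{-1}F$. Then $\Sigma^{1/2}J_F\Sigma^{1/2}$ represents $\Pi_F$ for $\gamma=\mathcal N(0,\Sigma)$. The gradient of (8) in $\Sigma$ is $-\frac12\Omega_w$, where

$$\Omega_w=\int_0^{\mu_1'+\mu_2'}J_{F_t}\,dt-\mu_1'J_{Y_1}-\mu_2'J_{Y_2}.$$

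*3) Optimality conditions.* Let $\mathcal W$ be the set of maximizing $w$ in (7). It is compact and, by Lemma 1, convex. For $0\preceq\Sigma'\preceq K$, the derivative of (8) in the direction $\Sigma'-\Sigma$ is

$$\psi(w,\Sigma')=-\tfrac12\operatorname{tr}\Omega_w(\Sigma'-\Sigma).$$

Both (8) and its gradient are jointly continuous in $w$ and the covariance. Danskin's formula for the derivative of a maximum therefore gives $\max_{w\in\mathcal W}\psi(w,\Sigma')\ge0$ for every $\Sigma'$.

On $\mathcal W$, the function $\Phi_w(\Sigma)$ is affine in $w$. By Lemma 1, the difference quotients that define $\psi$ are concave on $\mathcal W$, and so is $\psi$. Since $\psi$ is affine in $\Sigma'$, the minimax theorem gives a single $w\in\mathcal W$ with $\psi(w,\Sigma')\ge0$ for all $\Sigma'$. Take first $\Sigma'=\Sigma-xx^{\mathsf T}$ with $x$ small, and then $\Sigma'=K$. This yields

$$\Omega_w\succeq0,\qquad \operatorname{tr}\Omega_w(K-\Sigma)=0.\tag{9}$$

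*4) Comparison with the code.* The first part of (9) is condition (3) for the weights $\mu_j'$. Apply Theorem 4 to the law of $\xi^n$ given each value of $W$, and average. For every $F$,

$$\tfrac1n\mathbb E\,\mathrm{KL}(F)=h_\gamma(F)-\tfrac1nh(F^n|W)+\tfrac12\operatorname{tr}J_F(K-\Sigma).$$

The trace terms cancel by (9). With (8) and (6), we obtain

$$\Phi_w(\Sigma)+\epsilon\chi(\Sigma)\le\Phi_w^{(n)}+\epsilon\chi^{(n)}\le w\cdot\mathbf r+\epsilon\chi^{(n)}.$$

Since $w$ is a maximizer in (7), Lemma 1 shows that

$$\mathbf r+\epsilon(\chi^{(n)}-\chi_0)(1,1,1,1)$$

satisfies (1) for the Gaussian test channel defined by $\Sigma$.

*5) One scalar suffices.* From the definition of $F_t$,

$$\Sigma^{1/2}\Omega_w\Sigma^{1/2}\succeq2\epsilon I+\mu_1\Pi_{Y_1}-\mu_1'\Pi_{Y_1}-\mu_2'\Pi_{Y_2}\succeq\epsilon I-\mu_2'\Pi_{Y_2}.$$

So the kernel of $\Omega_w$ has dimension at most one. By (9), it contains the range of $K-\Sigma$, and $U$ may be taken scalar. Letting $\epsilon\to0$ and then $\delta\to0$ completes the converse. □

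### *C. Proof of Achievability*

We prove a more general statement, which Appendices B and C also use.

**Proposition 1.** *Let $(U,Y_1,Y_2)$ be any test channel, possibly vector-valued and non-Gaussian, such that $(S,Y_1,Y_2)$ has a finite second-moment matrix $K$. Then $(\mathbf r,K)$ is achievable for every $\mathbf r\in\mathcal P(U,Y_1,Y_2)$.*

We use the strong functional representation lemma [18, Theorem 1 and Eq. (2)]. For variables on Polish spaces with $I=I(X;Y|V)<\infty$, it provides $Z$, independent of $(X,V)$, such that $Y$ is a function of $(X,V,Z)$ and

$$H(Y|V,Z)\le I+\log(I+1)+O(1).$$

By Lemma 1 and convexity, it suffices to achieve the point (5).

*Splitting the descriptions.* Apply the representation lemma to blocks of length $n$, with $(X,Y,V)$ equal in turn to

$$(C_0,\,U,\,\emptyset),\qquad(C_1,\,Y_1,\,U),\qquad((C_2,Y_1),\,Y_2,\,U).$$

Call the results $Z_0,Z_1,Z_2$. Given $(S^n,U^n,Y_1^n,Y_2^n)$, draw them independently, each from its conditional law given its own triple. Put $Z=(Z_0,Z_1,Z_2)$. Then $U^n,Y_1^n,Y_2^n$ are functions of $(S^n,Z)$, and

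$$H(Y_j^n|Z)\le H(U^n|Z_0)+H(Y_j^n|U^n,Z_j)\le nR_j+O(\log n).$$

*Equivocation analysis.* For each $A$,

$$I(A^n;Z)\le I(A^n;Z_0)+I(A^n,Z_0;Z_1)+I(A^n,Z_0,Z_1;Z_2).$$

The variable $Z_2$ is independent of $(C_2^n,U^n,Y_1^n)$, and $Z_0,Z_1$ are generated from this triple. Hence the last term is at most

$$I(A^n,Z_0,Z_1;Y_2^n|C_2^n,U^n,Y_1^n)=nI(A;Y_2|C_2,U,Y_1)=n[i_2(A)-i_2(C_2)]^+.$$

In the same way, the first two terms are at most $nI(A;U|C_0)$ and $nI(A;Y_1|C_1,U)$. Thus $I(A^n;Z)\le nL_A$.

*Compressing the public part.* Apply the representation lemma to $(S^n,Z)$. It gives $Q$, independent of $S^n$, such that $Z$ is a function of $(S^n,Q)$ and

$$H(Z|Q)\le I(S^n;Z)+O(\log n)\le nR+O(\log n).$$

Moreover,

$$I(S_0^n;Z|Q)=H(Z|Q)-I(S^n;Z,Q|S_0^n)\le I(S_0^n;Z)+O(\log n)\le nL+O(\log n).$$

*Encoding and decoding.* For almost every $q$, given $Q=q$, the variables $Z,Y_1^n,Y_2^n$ are functions of $S^n$ with finite entropy. Repeat the construction over many blocks. Compress the sequence of $Z$'s losslessly on the public link. Compress the sequence of $Y_j^n$'s, given the $Z$'s, on private link $j$.

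Reserve one index on each link for compression failure, and let a receiver that sees it output zero. Failures have vanishing probability, so by uniform integrability they do not affect the limiting moment matrix. The public message depends only on the $Z$'s, so it leaks at most $I(S_0^n;Z|Q=q)$ per block.

Average over $q$, using that the achievable set is closed and convex, and let $n\to\infty$. This gives (5) with moment matrix $K$. □

## Appendix B
## Proof of Theorem 2

### *A. Preliminary Bounds*

In this subsection, $S=(S_0,S_1,S_2)$ has nonsingular covariance and components of any dimension. Put $I_0=I(S_0;S_1,S_2)$ and

$$\Lambda(U)=I(S_0;U)+I(S_0;U|S_1,S_2)+I(S_1;S_2|U).$$

The point (5) with $C_0=C_1=C_2=S_0$ has $L=0$ and

$$R_1+R_2=I(S_0;U)+I(S_0;U,Y_1,Y_2)+I(Y_1;Y_2|U).\tag{10}$$

Let $Y_j$ be $S_j$ plus a small independent Gaussian noise. Proposition 1 and data processing give

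$$R_\Sigma(D)\le I_0+\Lambda(U)\qquad\text{for all }D>0\text{, if }I(S;U)<\infty.\tag{11}$$

Conversely, suppose a sequence of vectors satisfies (1) for Gaussian test channels whose distortions tend to zero. Then (1c) and lower semicontinuity give

$$\liminf\,(2L+R_1+R_2)\ge I_0+\Lambda(U)\tag{12}$$

for some Gaussian $U$. This $U$ is scalar if the auxiliary variables are.

When $I(S;U)<\infty$, the chain rule gives

$$\Lambda(U)-I(S_1;S_2)=I(U;S)+I(U;S_0)-I(U;S_1)-I(U;S_2).\tag{13}$$

**Lemma 2.** *If*

$$\Pi_{S_1}+\Pi_{S_2}\preceq I+\Pi_{S_0},\tag{14}$$

*then $\Lambda(U)\ge I(S_1;S_2)$ for every $U$ jointly Gaussian with $S$.*

*Proof.* Let $\Sigma$ be the covariance of $S$ given $U$. Up to a constant, $\Lambda$ equals

$$I(S_1;S_2|U)-h(S_0|U)-h(S_0|U,S_1,S_2).$$

Adding white noise to the conditional law does not increase this expression. So replacing $\Sigma$ by $(1-\eta)(\Sigma+\eta^2I)$, which is a valid conditional covariance for small $\eta>0$, raises $\Lambda$ by at most $O(\eta)$. We may therefore assume $\Sigma\succ0$.

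Use coordinates in which $S$ is white, and put $E_k=(I-\Sigma)^{1/2}(I-\Pi_{S_k})(I-\Sigma)^{1/2}\succeq0$. Then

$$2I(U;S_k)=-\log\det(\Sigma+E_k),\qquad 2I(U;S)=-\log\det\Sigma.$$

By (14), $E_0\preceq E_1+E_2$. Hence

$$\det\Sigma\,\det(\Sigma+E_0)\le\det\Sigma\,\det(\Sigma+E_1+E_2)\le\det(\Sigma+E_1)\det(\Sigma+E_2).$$

The last step holds because $\det(X+E_2)/\det X$ is nonincreasing in $X\succ0$. So (13) is nonnegative. □

Since $(I+\Pi_{S_0})^{-1}=I-\frac12\Pi_{S_0}$, condition (14) is easy to test for three unit vectors, real or complex. If their inner products are $\rho_j=\langle S_j,S_0\rangle\ge0$ and $\rho=\langle S_1,S_2\rangle$, it reads

$$\big|\rho-\tfrac12\rho_1\rho_2\big|\le\tfrac12\rho_1\rho_2.\tag{15}$$

### *B. Evaluation*

Now let the components be real scalars of unit variance. After sign changes and relabeling, $0\le\rho_1\le\rho_2$, with $\rho\ge0$ if $\rho_1=0$. By Theorem 1 and (12), lower bounds on $\Lambda$ are needed only for scalar Gaussian $U$.

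*Case 1: $\rho<0$.* For $|\rho|\le x\le1$, write

$$S_1=xU+N_1,\qquad S_2=(\rho/x)U+N_2,$$

with $U,N_1,N_2$ independent Gaussians and $\operatorname{var}U=1$. Let $U$ be independent of $S_0$ given $(S_1,S_2)$. The covariance of $U$ and $S_0$ is $\rho_1>0$ at $x=1$, and $-\rho_2<0$ at $x=|\rho|$. It vanishes at an interior point, where $\Lambda(U)=0$. By (11), $\mathcal C=0$.

*Case 2: $0\le\rho\le\rho_1\rho_2$.* By (15) and Lemma 2, a constant $U$ is optimal. So $\mathcal C=I(S_1;S_2)$.

*Case 3: $\rho>\rho_1\rho_2$ and $\rho\rho_2<\rho_1$.* For every $U$,

$$I_0+\Lambda(U)=I(S_0;U,S_1)+I(S_0;U,S_2)+I(S_1;S_2|S_0,U)\ge I(S_0;S_1)+I(S_0;S_2).$$

To attain equality, write $S_j/\rho_j=S_0+N_j$. Put $s_j=\operatorname{var}N_j$ and $\sigma=\operatorname{cov}(N_1,N_2)$. The assumptions say that $0<\sigma<s_2\le s_1$.

Let $s=s_1s_2/\sigma>s_1$. We can realize $N_j=(s_j/s)N+N_j'$, where $S_0,N,N_1',N_2'$ are independent nondegenerate Gaussians and $\operatorname{var}N=s$. Take $U=S_0+N$. Since $N-N_j$ is independent of $(S_0,N_j)$, we have $I(S_0;U|S_j)=0$. Also $I(S_1;S_2|S_0,U)=0$. Therefore

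$$\mathcal C=I(S_0;S_1)+I(S_0;S_2)-I_0.$$

*Case 4: $\rho\rho_2\ge\rho_1$.* Taking $U=Y_1$ in (10) gives $\mathcal C\le I(S_0;S_1)$. For the reverse bound, let $U$ be a scalar Gaussian.

If $\operatorname{cov}(S_0,S_1|U)<0$, then the correlation of $U$ with $S_0$ exceeds $\rho_1$ in absolute value. In that case $\Lambda(U)\ge I(S_0;U)\ge I(S_0;S_1)$.

Otherwise, put $X=S_0+\lambda S_1$ with $\lambda=(\rho\rho_2-\rho_1)/(1-\rho^2)\ge0$. Then $I(X;S_1|S_2)=0$, and

$$I(S_0;S_1|U)\le I(X;S_1|U)\le I(S_1;S_2|U)+I(X;S_1,U|S_2)=I(S_1;S_2|U)+I(S_0;U|S_1,S_2).$$

Adding $I(S_0;U)$ gives $I(S_0;S_1)\le\Lambda(U)$. So $\mathcal C=I(S_0;S_1)$.

When the product of the correlations is positive, Cases 2 and 4 together form the case $a\le bc$, and Case 3 is the case $a>bc$. The stated formulas follow. □

## Appendix C
## Proof of Theorem 3

The given covariance is positive definite, and (15) holds. By (12) and Lemma 2, Gaussian test channels satisfy

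$$2L+R_1+R_2\ge I_0+I(S_1;S_2)-o(1)\qquad\text{as }D\to0.$$

The same holds under time sharing. Indeed, by Markov's inequality, the components with a distortion above $\sqrt D$ have total weight at most $2\sqrt D$. By (11), it now suffices to find a binary $U$ for which (13) is negative.

The variables $S_k^2/\sqrt2$ have zero mean and unit norm. Their inner products are the squares $\frac14,\frac14,\frac i{32}$ of the original ones, and these violate (15). By circularity, conditional expectation given $S_k$ acts on their complex span as the projection onto $S_k^2$. Hence some $\phi$ in this span satisfies

$$\|\mathbb E[\phi|S_1]\|_2^2+\|\mathbb E[\phi|S_2]\|_2^2>\|\phi\|_2^2+\|\mathbb E[\phi|S_0]\|_2^2.\tag{16}$$

The real or the imaginary part of $\phi$ also satisfies (16). By approximation in $L^2$, we may take $\phi$ real, bounded and of zero mean.

Let $\mathbb P(U=\pm1|S)=\frac12(1\pm\eta\phi(S))$. For $F\in\{S,S_0,S_1,S_2\}$,

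$$I(U;F)=\tfrac12\eta^2\|\mathbb E[\phi|F]\|_2^2+O(\eta^4).$$

So (13) is negative for small $\eta>0$. □

This also proves Remark 3. Take $Y_j=S_j$ and $\mu_1=\mu_2=1$, with $F_t=S$ on $[0,1)$ and $F_t=S_0$ on $[1,2)$. Then (3) holds, but one of the two conditional laws of $S$ given $U$ violates (2).

## Appendix D
## Proof of Theorem 4

For translates of $\gamma$, (2) is exactly (3). This proves necessity.

For sufficiency we use Borell's theorem [16]. On standard Gaussian space of any dimension, let

$$\mathsf O_\tau f(x)=\mathbb Ef\big(\tau x+\sqrt{1-\tau^2}\,N\big),$$

with $N$ standard Gaussian. For $f>0$, the theorem states that

$$\|\mathsf O_\tau f\|_q\ge\|f\|_p\qquad\text{if } q\le p<1\text{ and }\tau^2\le\frac{1-p}{1-q}.\tag{17}$$

Negative exponents are allowed.

Assume $\mu_1\ge\mu_2$ and $\operatorname{var}Y_j=1$. Put $q_0=1/(\mu_1+\mu_2)$ and $q_j=1/\mu_j$. Below, each Gaussian variable stands for a block of $n$ independent copies. Variances and projections refer to one copy.

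*1) Reduction to a mixed norm.* Choose orthonormal functionals $\Gamma_1,\Gamma_2,\dots$ such that every $F_t$ is spanned by an initial segment. Let $\lambda_i$ be the length of $\{t:\Gamma_i\in F_t\}$. By the chain rule, the right side of (2) is $\sum_i\lambda_i\mathrm{KL}(\Gamma_i|\Gamma^{i-1})$.

The expansion $Y_j=\sum_iy_{ji}\Gamma_i$ involves only indices with $\lambda_i\ge\mu_j$. Discard the final coordinates, those with $\lambda_i<\mu_2$. The exponents $p_i=1/\lambda_i$ then lie in $[q_0,q_2]$. Because $XX^{\mathsf T}\preceq I$ is equivalent to $X^{\mathsf T}X\preceq I$, condition (3) becomes

$$\Big[\sum_ip_iy_{ji}y_{ki}\Big]_{j,k=1,2}\preceq\operatorname{diag}(q_1,q_2).\tag{18}$$

Define $|||\Psi|||$ by taking the $L^{p_i}$ norm of $\Psi$ in each $\Gamma_i$, starting with the last coordinate. The Gibbs variational inequality, applied to one coordinate at a time, gives

$$\mathbb E_P\log\Psi\le\log|||\Psi|||+\sum_i\lambda_i\mathrm{KL}(\Gamma_i|\Gamma^{i-1}).$$

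Take $\Psi=f_1(Y_1)f_2(Y_2)$ with $\log f_j$ bounded. By the Donsker-Varadhan formula, the supremum of $\mathbb E_P\log f_j-\log\|f_j\|_{q_j}$ over such $f_j$ is $\mu_j\mathrm{KL}(Y_j)$. It therefore suffices to prove

$$|||f_1(Y_1)f_2(Y_2)|||\le\|f_1\|_{q_1}\|f_2\|_{q_2}.\tag{19}$$

*2) Reduction to three exponents.* Suppose $p_i$ lies strictly between consecutive values $q<q'$ among $q_0,q_1,q_2$. Write

$$p_i=\theta q+(1-\theta)q',\qquad \Gamma_i=\sqrt\theta\,\Gamma'+\sqrt{1-\theta}\,\Gamma'',$$

with $\Gamma',\Gamma''$ independent and standard. Since $\theta=(1-p_i/q')/(1-q/q')$, (17) applied to $f^{q'}$ gives

$$\|f(\Gamma_i)\|_{p_i}\le\big\|\,\|f\|_{q';\,\Gamma''}\big\|_{q;\,\Gamma'}.$$

So this split can only increase the mixed norm. It leaves the matrix in (18) unchanged.

Split all such coordinates. By Minkowski's integral inequality, moving smaller exponents outward also can only increase the mixed norm. We may thus assume that the coordinates form three groups $G_0,G_1,G_2$, from outermost to innermost, with exponents $q_0,q_1,q_2$. The functional $Y_1$ does not involve $G_2$, which we take to be empty if $q_1=q_2$.

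Write $Y_2=T+T'$, where $T'$ is the component in $G_2$. Put

$$\mu=\mu_1/\mu_2,\qquad\varphi=f_1(Y_1)^{q_1},\qquad g(t)=\mathbb Ef_2(t+T')^{q_2}.$$

Then (19) becomes

$$\mathbb E\Big[\mathbb E\big[\varphi\,g(T)^{1/\mu}\,\big|\,G_0\big]^{\frac\mu{\mu+1}}\Big]\le(\mathbb E\varphi)^{\frac\mu{\mu+1}}\,(\mathbb Eg(T))^{\frac1{\mu+1}}.\tag{20}$$

If $T=0$, this is Jensen's inequality. Otherwise, subtract $q_2\operatorname{var}T'$ from the lower right entry on both sides of (18), and return to operator form. On the span of $G_0,G_1$ we obtain

$$\Pi_T\preceq\Pi_{G_0}+\mu(I-\Pi_{Y_1}).\tag{21}$$

*3) A decomposition of $T$.* The right side of (21) is $\mathsf A\mathsf A^{\mathsf T}$, where $\mathsf A(x,y)=\Pi_{G_0}x+\sqrt\mu\,(I-\Pi_{Y_1})y$. Hence $T$ has a preimage under $\mathsf A$ whose norm is at most that of $T$. This means that $T=Z'+N'$, where $Z'$ is in the span of $G_0$, $N'$ is independent of $Y_1$, and

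$$\operatorname{var}Z'+\mu^{-1}\operatorname{var}N'\le\operatorname{var}T.$$

Add a fresh independent Gaussian to $Z'$ and subtract it from $N'$. Because $T$ is scalar, its variance can be chosen so that the new decomposition $T=Z+N$ gives equality. Expanding $\operatorname{var}(T-N)$ then shows that

$$\operatorname{cov}(T,N)=\frac{\mu+1}{2\mu}\operatorname{var}N.$$

Put $V=\frac{\mu+1}{2\mu}N$, $X=T-V$ and $\kappa=\frac{\mu-1}{\mu+1}$. We have

$$T=X+V,\qquad Z=X-\kappa V,\qquad V\text{ independent of }(X,Y_1).\tag{22}$$

*4) The key estimate.* Let $g_0(z)=\mathbb Eg\big(z+\sqrt{1-\kappa^2}\,V\big)$. By (22), $\mathbb Eg_0(Z)=\mathbb Eg(T)$. We claim that, for every $x$,

$$\mathbb E\left[\left(\frac{g(x+V)}{g_0(x-\kappa V)}\right)^{1/\mu}\right]\le1.\tag{23}$$

This is immediate if $\kappa=0$ or $V=0$. Otherwise, put $f=g(x+\cdot)$ and work on the Gaussian space of $V$. The denominator is $\mathsf O_\kappa f(-V)$. Since $\frac1{1-\kappa}+\frac\kappa{1-\kappa}=\mu$, Hölder's inequality gives

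$$\left\|\frac{f(V)}{\mathsf O_\kappa f(-V)}\right\|_{1/\mu}\le\frac{\|f\|_{1-\kappa}}{\|\mathsf O_\kappa f\|_{1-1/\kappa}}.$$

The right side is at most one by (17), with $p=1-\kappa$ and $q=1-1/\kappa$. This proves (23).

*5) Conclusion.* Let $H=\mathbb E[g_0(Z)|G_0]$. Since $Z$ is a function of $G_0$ and the fresh noise, also $H=\mathbb E[g_0(Z)|G_0,G_1]$. Jensen's inequality, (22) and (23) give

$$\mathbb E\big[\varphi\,(g(T)/H)^{1/\mu}\big]\le\mathbb E\big[\varphi\,(g(T)/g_0(Z))^{1/\mu}\big]\le\mathbb E\varphi.$$

The left side of (20) equals

$$\mathbb E\Big[\mathbb E\big[\varphi\,(g(T)/H)^{1/\mu}\,\big|\,G_0\big]^{\frac\mu{\mu+1}}H^{\frac1{\mu+1}}\Big].$$

Hölder's inequality and $\mathbb EH=\mathbb Eg(T)$ now give (20). □
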